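# The Limits of Steering: Inverting a Near-Isometry Requires Exponentially Many Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an inverse function from samples of the desired outputs and access to the forward function. Iterative inversion is known to solve this problem when the forward function is close to linear, and one may hope that good conditioning suffices in general. We prove that it does not. For every fixed $\epsilon>0$, there are smooth bijections of $\mathbb R^d$ that preserve all distances up to a factor $1+\epsilon$, yet on which any algorithm needs $2^{d^{\Omega(\epsilon^2)}}$ rollouts to make noticeable progress toward a desired output. The bound holds for randomized algorithms that observe exact values and derivatives, and that run exponentially many rollouts in parallel. Further, we nearly locate the onset of hardness: the problem takes superpolynomially many rollouts for $\epsilon\ge C\sqrt{\log\log d/\log d}$, whereas $O(d)$ rollouts halve the error for $\epsilon\le c/\log d$.

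## 1 Introduction

Tracking a reference trajectory is a basic task in control. If a deterministic system maps a sequence of actions $x$ to a sequence of states $\mathcal F(x)$, tracking amounts to solving
$$\mathcal F(x)=y, \tag{1}$$
where $y$ is the reference, and $\mathcal F$ can be accessed only through rollouts.

Leibovich et al. (2023) proposed to learn $\mathcal F^{-1}$ by *iterative inversion*: apply the current inverse to the desired outputs, roll out, and regress the inputs on the observed outputs. Initially these outputs are far from the desired ones, and the method has to *steer* across this distribution shift. Their analysis assumes that the Jacobian $J$ of $\mathcal F$ satisfies
$$\|J(x)\|\le\zeta,\qquad \|J(x)^{-1}\|\le\beta,\qquad \|J(x)-J(x')\|\le\gamma. \tag{2}$$
It also requires, at the least, that $\beta\gamma<1$, which makes $\mathcal F$ close to one linear map. Their experiments succeed with expressive policies and non-linear dynamics, and they leave this gap as an open question.

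A natural explanation is that the strict condition is an artifact of linear regression. The first two bounds in (2) already guarantee a unique, stable solution to (1), and an error $\|\mathcal F(x)-y\|$ with no spurious local minima. One may therefore expect a rich enough learner, with enough exploration, to succeed whenever $\zeta\beta$ is moderate.

We show that no learner can, even when $\zeta\beta$ is arbitrarily close to 1. Our main idea is a tournament of slow planar rotations. Each query reveals only one new player, and the desired output cannot be approached until all of the exponentially many players are known. We then fit these players into $\mathbb R^d$ while adding almost no distortion.

## 2 Inverting a Near-Isometry

We first describe the problem, and then state our results. All proofs are in the appendix. Norms are Euclidean unless marked otherwise.

**Assumption 1.** $\mathcal F:\mathbb R^d\to\mathbb R^d$ is a $C^\infty$ bijection, $\mathcal F(0)=0$, and for all $x,x'$,
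$$(1+\epsilon)^{-1}\|x-x'\|\le\|\mathcal F(x)-\mathcal F(x')\|\le(1+\epsilon)\|x-x'\|.$$

**Definition 1 (Learner).** A learner works in rounds. In each round it chooses a batch of queries $x\in\mathbb R^d$, using its past observations and internal randomness. It then observes $\mathcal F$ and all of its derivatives at these points, exactly. Computation is unrestricted, and any input that the learner finally proposes counts as a query.

**Theorem 1.** *There are absolute constants $c,k_0>0$ such that the following holds. Let $\epsilon\in(0,1]$, and suppose that $k=\lfloor d^{c\epsilon^2}\rfloor\ge k_0$. There is a distribution over maps satisfying Assumption 1 such that, for every learner using fewer than $2^k$ rounds of at most $2^k$ queries each, with probability at least $1-2^{-k}$ every query $x$ satisfies*
$$\|\mathcal F(x)-y\|\ge|y_1|-2^{-k}\qquad\text{for all }\|y\|\le1 .$$

In particular, for the desired output $y=e_1$, the learner improves on the guess $x=0$ by at most $2^{-k}$, although the solution has norm at most $1+\epsilon$.

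The next result shows that $\epsilon$ cannot be taken much smaller. It is a short consequence of a theorem of Kalton (2003).

**Theorem 2.** *There is an absolute constant $c'>0$ such that if Assumption 1 holds with $\epsilon\le c'/(1+\ln d)$, then for every $y$ and $\eta\in(0,1/2)$, a deterministic learner finds $x$ with $\|\mathcal F(x)-y\|\le\eta\|y\|$ using $O(d\log(1/\eta))$ values of $\mathcal F$.*

Theorem 1 is superpolynomial once $\epsilon\ge C\sqrt{\log\log d/\log d}$. The transition therefore occurs at an $\epsilon$ between $(\log d)^{-1}$ and $(\log d)^{-1/2+o(1)}$.

**Remark 1.** Our maps satisfy (2) with $\zeta=\beta=1+\epsilon$ and $\gamma=2(1+\epsilon)$. Thus the condition $\beta\gamma<1$ cannot be relaxed to any constant above 2, by any efficient method.

**Remark 2.** Consider the one-step system $s_1=\mathcal F(a_0)$, and any fixed set of desired outputs in the unit ball. Iterative inversion is a learner in the sense of Definition 1, for every choice of policy class, embedding, replay buffer and exploration noise. By Theorem 1, none of these choices steers it toward outputs with $|y_1|\ge1/2$ in fewer than $2^k$ iterations, using batches of size at most $2^k$.

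## 3 A Hard Instance for Learning Control

We next explain the construction. Its basic element is the following.

**Example 1.** Rotate $(p,q)\in\mathbb R^2$ by an angle that depends on its norm $\rho$. The angle is $0$ for $\rho\le h$, grows linearly in $\ln\rho$, and is $\pi/2$ for $\rho\ge Eh$. This map has distortion $1+O(1/\ln E)$. If $|q|\le Eh$, its first output is at most $Eh$ in absolute value, *however large $p$ is*.

We place such a rotation at every node of a binary tree with $N=2^k$ leaves, which we call *registers*. Each node passes its first output to its parent, and $h$ grows with the height. The root can then output a large value only if the last register is large. Moreover, if all registers after $t$ are small, no register after $t+1$ is touched.

In $\mathbb R^d$, only polynomially many registers can be treated as orthogonal at once. We therefore add a *gate*, which turns a node off when the registers under it are small compared with those to their right. Controlling the distortion of the gate is the main part of the proof.

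For a small $\epsilon$ and a large $k$, set
$$n=\lceil k^{1/\epsilon^2}\rceil,\qquad E=\exp(n^8),\qquad R=E^{2k+2},\qquad M=n^{12}.$$
Let $\|v\|_*$ be the largest norm of a restriction of $v$ to at most $n^{150}$ coordinates. Dots denote derivatives along an arbitrary direction, and $C$ denotes absolute constants.

**Lemma 1 (Tournament).** *There is a smooth map $\Phi:\mathbb R^N\times[1,\infty)\to\mathbb R^N$ with the following properties.*

*(a) $\Phi(a,\lambda)=a$ whenever $\|a\|_\infty\le3\lambda$.*

*(b) Let $1\le t<N$. On the set where $|a_i|\le1/2$ for all $i>t$, the vector $\Phi(a,\lambda)-a$ vanishes in the coordinates after $t+1$ and does not depend on them. Also, $|\Phi_1(a,\lambda)|\le2E^{2k+1}\lambda$ there.*

*(c) Let $\|a\|_\infty,\lambda\le5R^2$. There are a set $\mathcal J$ of at most $M$ coordinates and an orthogonal matrix $U$, equal to the identity outside $\mathcal J$, such that $\Phi-a$ is supported in $\mathcal J$ near $(a,\lambda)$, and*
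$$\|\dot\Phi-U\dot a\|\le C\epsilon\big(\|\dot a\|_*+\|a\|_\infty|\dot\lambda|/\lambda\big).$$

It remains to hide the registers. A register that the learner has not discovered must be small at every query, over an exponentially large range of inputs. A random linear function cannot achieve this. Instead, we combine random functions $B_0,\dots,B_K$ of decreasing scales, using the next lemma. The auxiliary inputs $Z_j$ will detect points at which $B_j$ has a degenerate gradient.

**Lemma 2 (Register).** *Let $K=n^{10}$ and $s_j=n^{2(K+1-j)}$. There is a smooth map $A(B;Z)=V(B;Z)B$, where $B=(B_0,\dots,B_K)$, $Z=(Z_1,\dots,Z_K)$ and $V$ is orthogonal, with the following properties.*

*(a) $\|\dot A-V\dot B\|\le C\epsilon(\|\dot B\|+\|\dot Z\|)$, and $A(\cdot\,;Z)$ is a diffeomorphism.*

*(b) For $j\ge1$, $|A_j-B_j|\le2ns_j$. If $|Z_j|\ge ns_j$, then $V$ acts as the identity on coordinate $j$.*

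*(c) If $|B_j|,|Z_j|\le s_{j+1}/4$ for all $j$, then $|A_0|\le1/4$.*

The hard map reads the registers $a_i=A_0$, applies $\Phi$, and writes the results back through $A^{-1}$.

## 4 Related Work

Iterative inversion builds on the breeder algorithm (Nair et al., 2008) and on goal-conditioned supervised learning (Ghosh et al., 2021). Breeder is given an input-output pair near the desired outputs. Theorem 1 shows that obtaining even one such pair can be intractable.

Exponential lower bounds are classical for general Lipschitz equations (Sikorski, 1984) and for Brouwer fixed points (Hirsch et al., 1989), and were recently obtained for min-max optimization (Bernasconi et al., 2026). These results do not require invertibility.

The closest published work we know is that of Su et al. (2026). They show that a bi-Lipschitz *gradient* map on $\mathbb R^d$ can be inverted with a dimension-free number of queries. They also prove an exponential lower bound, for deterministic methods whose queries are confined to a ball. Theorem 1 shows that their whole-space guarantee fails once the Jacobian need not be symmetric. We are not aware of an earlier superpolynomial lower bound for maps with a constant condition number and unrestricted queries.

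Several of our tools are standard. Slow rotations go back to John (1961), and the approximation of near-isometries by isometries in high dimension was studied by Matoušková (2002) and Kalton (2003). Revealing one random direction per round follows Nemirovski (1994) and Carmon et al. (2020). The recursion in the tournament is in the spirit of the Klee–Minty cube. The nearly disjoint supports are the designs of Nisan and Wigderson (1994). The estimate for the gate uses the Carleson embedding argument for dyadic paraproducts.

## 5 Discussion

We showed that good conditioning does not suffice for overcoming distribution shift in inversion. Any general explanation for the success of steering must therefore use further structure, such as bounded curvature, monotonicity, or a small model class.

Our result concerns the worst case. The hard maps have extremely large second derivatives, and we do not claim that they resemble physical systems or can be evaluated efficiently. We also did not optimize the constant $c$. The exact threshold in $\epsilon$, and the largest value of $\beta\gamma$ that allows efficient inversion, remain open.

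## References

- M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- C. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comp.* 19, 1965.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
- D. Ghosh et al. Learning to reach goals via iterated supervised learning. *ICLR*, 2021.
- L. Grafakos, J. Kinnunen. Sharp inequalities for maximal functions associated with general measures. *Proc. Roy. Soc. Edinburgh A* 128, 1998.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* 5, 1989.
- F. John. Rotation and strain. *Comm. Pure Appl. Math.* 14, 1961.
- N. Kalton. A remark on quasi-isometries. *Proc. Amer. Math. Soc.* 131, 2003.
- G. Leibovich, G. Jacob, O. Avner, G. Novik, A. Tamar. Learning control by iterative inversion. *ICML*, 2023. arXiv:2211.01724.
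- E. Matoušková. Almost isometries of balls. *J. Funct. Anal.* 190, 2002.
- V. Nair, J. Susskind, G. Hinton. Analysis-by-synthesis by learning to invert generative black boxes. *ICANN*, 2008.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
- N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.* 49, 1994.
- J. Ortega, W. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* SIAM, 2000.
- K. Sikorski. Optimal solution of nonlinear equations satisfying a Lipschitz condition. *Numer. Math.* 43, 1984.
- H. Su, L. Zhang, J. Zhao. First-order optimization under uniform nondegeneracy: geometry, computation, and information. arXiv:2609.06946, 2026.

## A Proofs

In A.1–A.3, $\epsilon$ is below a small absolute constant and $k$ is above a large one. Note that
$$k\le n,\qquad 1/n\le\epsilon,\qquad \ln k/\ln n\le\epsilon^2,\qquad \ln R\le4n^9.$$
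We use two classical facts.

- **Hadamard's theorem** (Ortega and Rheinboldt, 2000). A smooth map of $\mathbb R^d$ to itself whose Jacobian has a uniformly bounded inverse is a diffeomorphism.
- **The maximal inequality on a line** (Grafakos and Kinnunen, 1998). Let $\mu_i\ge0$ be any weights on $\{1,\dots,N\}$. Let $\mathcal M_i$ be the largest $\mu$-average of $|\varphi|$ over an interval containing $i$, with averages over null intervals set to zero. Then $\sum\mu_i\mathcal M_i^2\le C\sum\mu_i\varphi_i^2$.

### A.1 Proof of Lemma 1

We construct a locally Lipschitz map $\Phi^0$ for $\lambda\ge1/2$, and smooth it at the end.

**The rotations.** Take the complete binary tree with leaves $1,\dots,N$. An internal node $\nu$ has children $\nu^-,\nu^+$, and is identified with its interval of leaves $[l_\nu,r_\nu]$. Given angles $\theta_\nu\in[0,\pi/2]$ and a vector $v$, set $c_i(v)=v_i$ at the leaves, and
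$$c_\nu=c_{\nu^-}\cos\theta_\nu+c_{\nu^+}\sin\theta_\nu,\qquad o_\nu=-c_{\nu^-}\sin\theta_\nu+c_{\nu^+}\cos\theta_\nu .$$
We store $c_\nu$ in coordinate $l_{\nu^-}$ and $o_\nu$ in coordinate $l_{\nu^+}$. Processing the nodes by increasing height defines an orthogonal matrix $U$. Let $\Phi^0(a,\lambda)=Ua$, with the angles $\theta_\nu=\min\{f_\nu,g_\nu\}$ defined next.

For $\nu$ of height $j$, let $\rho_\nu=\|(c_{\nu^-}(a),c_{\nu^+}(a))\|$ and
$$f_\nu=\frac\pi2\min\Big\{1,\ n^{-8}\ln_+\frac{\rho_\nu}{E^{2j}\lambda}\Big\}.$$

**The gate.** Let $n_1=n^{40}$, $n_2=n^{70}$ and $\hat a_i=(|a_i|-1)_+$. For $0\le i\le N$, let $Q_i$ be the sum of the $n_2$ largest values $\hat a_j^2$ with $j>i$, padded with zeros if needed. Define
$$\tau_i=\sqrt{1+4Q_i/n_2},\qquad w_i=(\hat a_i-\tau_i)_+,\qquad T_i=n_1\tau_i^2+\sum_{j>i}w_j^2 .$$
Both $\tau_i$ and $T_i$ are non-increasing in $i$. For a node, put
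$$T_\nu=T_{r_\nu},\qquad S_\nu=T_{l_\nu-1}-T_{r_\nu}\ \ge\ \sum_{i\in\nu}w_i^2 .$$

For $\theta\in[0,\pi/2]$, let $\sigma=\min\{\theta,\pi/2-\theta\}$ and $W(\theta)=\sigma^2\ln(e/\sigma)+1/k$. Splitting the integral at $\sigma=1/k$ gives $I=\int_0^{\pi/2}W^{-1/2}\,d\theta\le C\sqrt{\ln k}$. Let $\epsilon_0=I/\ln n$, so that
$$\epsilon_0\sqrt{\ln n}\le C\epsilon. \tag{3}$$
Let $\Gamma$ be the continuous function that equals $0$ on $[-\infty,-\ln n]$, equals $\pi/2$ on $[0,\infty)$, and solves $\Gamma'=\epsilon_0\sqrt{W(\Gamma)}$ in between. Set $g_\nu=\Gamma(\ln(S_\nu/T_\nu))$.

**Step 1: properties (a) and (b).** If $\|a\|_\infty\le E\lambda$, then all $f_\nu$ vanish, by induction on the height. Hence $\Phi^0=a$.

Now suppose that $|a_i|\le1$ for all $i>t$. We claim that every node or leaf $\nu$ of height $j$ with $r_\nu>t$ satisfies
$$|c_\nu(a)|\le E^{2j+1}\lambda. \tag{4}$$
This is clear for leaves, and for nodes with $\rho_\nu\le E^{2j+1}\lambda$. Otherwise $f_\nu=\pi/2$, and $T_\nu=n_1$ since $r_\nu>t$. If $S_\nu<n_1$, then $w_i\le\sqrt{n_1}$ and $\tau_i\le\sqrt2$ for all $i\in\nu$. This would give $\rho_\nu\le\sqrt N(\sqrt{n_1}+3)<E$, a contradiction. Therefore $g_\nu=\pi/2$ and $c_\nu=c_{\nu^+}$, and (4) follows by induction.

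If $r_{\nu^-}>t$, then (4) applies to both children, so $\rho_\nu\le\sqrt2E^{2j-1}\lambda$ and $\theta_\nu=0$. Every other node acts on coordinates at most $t+1$. Its angle depends only on these coordinates, because $\hat a_i=0$ for $i>t$. Together with (4) at the root, this proves (b) for $\Phi^0$.

**Step 2: few nodes are used.** From now on, assume that $\|a\|_\infty\le R^3$, so that $\ln T_0\le Cn^9$. Call a node *open* if $S_\nu>T_\nu/(2n)$. Other nodes have angle zero near the given point.

Across each open node, $T$ grows by a factor of at least $1+1/(2n)$. Thus there are at most $Cn^{10}$ open nodes at each height. Let $\mathcal J$ be the set of coordinates they act on; then $|\mathcal J|\le Cn^{11}\le M$.

The parent of an open node is open. The open nodes therefore form a binary tree whose *terminals* are their non-open children, including leaves. The value $c$ at a terminal is simply one input coordinate from $\mathcal J$.

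**Step 3: two packing bounds.** We claim that for every vector $v$ and node $\nu_0$, summing over open nodes $\nu\subseteq\nu_0$,
$$\sum_\nu o_\nu(v)^2\le\sum_{i\in\nu_0}v_i^2,\qquad \sum_\nu W(\theta_\nu)c_\nu(v)^2\le C\ln n\sum_{i\in\nu_0}v_i^2. \tag{5}$$
The first bound follows from orthogonality. For the second, assume that $\nu_0$ is open and normalize $\sum_{i\in\nu_0}v_i^2=1$. Let $M_\nu$ count the terminals under $\nu$, and let $q_\nu=M_{\nu^+}/M_\nu$. Define
$$H_\nu=c_{\nu^-}^2\ln\frac1{1-q_\nu}+c_{\nu^+}^2\ln\frac1{q_\nu}.$$
Since $c_{\nu^-}^2+c_{\nu^+}^2=c_\nu^2+o_\nu^2$, the sum telescopes:
$$\sum_\nu H_\nu=c_{\nu_0}^2\ln M_{\nu_0}+\sum_\nu o_\nu^2\ln M_\nu\le\ln M .$$
It now suffices to show that
$$W(\theta_\nu)c_\nu^2\le C\big(H_\nu+o_\nu^2\ln k+c_\nu^2/k\big), \tag{6}$$
because $\sum c_\nu^2\le1$ at each of the $k$ heights.

By symmetry, assume $\theta_\nu=\sigma\le\pi/4$. Inverting the rotation gives
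$$\sigma^2c_\nu^2\le C(c_{\nu^+}^2+o_\nu^2),\qquad c_\nu^2\le C(c_{\nu^-}^2+o_\nu^2).$$
Also, $\sigma^2\ln(e/\sigma)\le\sigma$. There are three cases.

- If $\sigma<1/k$, then $W\le2/k$.
- If $\sigma\ge1/k$ and $q_\nu\le\sigma$, use the first inequality and $\ln(e/\sigma)\le C\min\{\ln(1/q_\nu),\ln k\}$.
- If $q_\nu>\sigma$, use the second inequality and $\sigma\le\ln(1/(1-q_\nu))$.

Each case gives (6).

**Step 4: derivatives of the thresholds.** We work at a point where the finitely many functions above are differentiable, and each maximum or minimum has the derivative of its active branches. Almost every point has this property. Normalize the direction so that $\|\dot a\|_*+\|a\|_\infty|\dot\lambda|/\lambda\le1$. We claim that
$$|\dot\tau_i|\le2/\sqrt{n_2},\qquad \|\dot w\|\le C. \tag{7}$$

Let $\mathcal T_i$ be the set of leaves appearing in $Q_i$. Then
$$|\dot\tau_i|\le\frac4{n_2\tau_i}\sum_{j\in\mathcal T_i}\hat a_j|\dot a_j|.$$
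The first claim follows from Cauchy–Schwarz and $Q_i\le n_2\tau_i^2/4$.

Let $\mathcal X=\{i:w_i>0\}$. For $i\in\mathcal X$ we have $Q_{i-1}\ge Q_i+\hat a_i^2-Q_i/n_2$, and so $\tau_{i-1}^2\ge(1+3/n_2)\tau_i^2$. Consequently, at most $n_2$ indices $i\in\mathcal X$ have $\tau_i$ in a given interval $[2^p,2^{p+1})$. In particular $|\mathcal X|\le Cn^{79}$, and $\mathcal Y=\mathcal X\cup\bigcup_{i\in\mathcal X}\mathcal T_i$ has at most $n^{150}$ elements.

Say that leaf $j$ has class $p$ if $\tau_{j-1}\in[2^p,2^{p+1})$. Let $D_p$ be the norm of $\dot a$ on the leaves of $\mathcal Y$ of class $p$, so that $\sum D_p^2\le1$. Any set of at most $n_2$ leaves of class $p$ satisfies $\sum\hat a_j^2\le n_24^p$. Hence, for $i\in\mathcal X$ with $\tau_i\in[2^{p'},2^{p'+1})$,
$$|\dot\tau_i|\le\frac4{\sqrt{n_2}}\sum_{p\le p'}2^{p-p'}D_p .$$
Young's convolution inequality gives $\sum_{i\in\mathcal X}\dot\tau_i^2\le64$. Since $|\dot w_i|\le|\dot a_i|+|\dot\tau_i|$ on $\mathcal X$, and $\dot w_i=0$ elsewhere, (7) follows.

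**Step 5: the Jacobian.** Let $\Phi^{(j)}=U^{(j)}a$ be the state after processing the heights up to $j$. Let $D$ be the maximum, over $0\le j\le k$, of the norm of $\dot\Phi^{(j)}$ on $\mathcal J$. Since $\partial_\theta(c_\nu,o_\nu)=(o_\nu,-c_\nu)$, every unit vector $v$ satisfies
$$\big\langle\dot\Phi^{(j)}-U^{(j)}\dot a,\ U^{(j)}v\big\rangle=\sum_\nu\dot\theta_\nu\,\Omega_\nu(a),\qquad \Omega_\nu(a)=o_\nu(a)c_\nu(v)-c_\nu(a)o_\nu(v). \tag{8}$$
The sum is over open nodes of height at most $j$. We bound its terms in absolute value, according to the active branch of $\theta_\nu$.

*Nodes with $\theta_\nu=f_\nu$.* When $\dot\theta_\nu\ne0$, we have
$$|\dot\theta_\nu|\le2n^{-8}\big(|\dot\rho_\nu|/\rho_\nu+|\dot\lambda|/\lambda\big),\qquad |\Omega_\nu(a)|\le\rho_\nu\|(c_\nu(v),o_\nu(v))\|.$$
At each height, $\sum\dot\rho_\nu^2\le D^2$ and $\sum\rho_\nu^2\le M\|a\|_\infty^2$. By Cauchy–Schwarz, these nodes contribute at most $2kn^{-8}(D+\sqrt M)\le C(D+1)/n$.

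*Nodes with $\theta_\nu=g_\nu$.* We may assume that $T_\nu/n\le S_\nu\le T_\nu$, as otherwise $\dot g_\nu=0$. Write the derivative of $\ln(S_\nu/T_\nu)$ as $\kappa_\nu+\kappa'_\nu$. Here $\kappa_\nu$ comes from the terms $w_i^2$, and $\kappa'_\nu$ from the terms $n_1\tau_i^2$. Then
$$|\dot\theta_\nu|\le\epsilon_0\sqrt{W(\theta_\nu)}\,(|\kappa_\nu|+|\kappa'_\nu|),$$
$$|\kappa_\nu|\le\frac2{S_\nu}\sum_{i\in\nu}w_i|\dot w_i|+\frac2{T_\nu}\sum_{i>r_\nu}w_i|\dot w_i|. \tag{9}$$
Also write $a=\tilde a+a'$, where $\tilde a_i=\operatorname{sign}(a_i)w_i$ and $|a'_i|\le2\tau_i$.

We first dispose of the terms involving $\kappa'_\nu$ or $a'$. For $i\ge l_\nu-1$ we have $\tau_i^2\le2T_\nu/n_1$. Using (7), (9), and the fact that there are at most $M$ terminals,
$$|\kappa_\nu|\le C\sqrt{\frac n{T_\nu}},\qquad |\kappa'_\nu|\le Cn\sqrt{\frac{n_1}{n_2T_\nu}},$$
$$|\Omega_\nu(a')|\le C\sqrt{\frac{MT_\nu}{n_1}},\qquad |\Omega_\nu(a)|\le C\sqrt{T_\nu}.$$
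Summed over at most $M$ nodes, the products $|\kappa_\nu\Omega_\nu(a')|$ and $|\kappa'_\nu\Omega_\nu(a)|$ contribute at most
$$CM\sqrt{Mn/n_1}+CMn\sqrt{n_1/n_2}\le C/n.$$

For the remaining term, apply the maximal inequality with $\mu_i=w_i^2$ and $\varphi_i=\dot w_i/w_i$, taking $\varphi_i=0$ when $w_i=0$. By (7), $\sum\mu_i\mathcal M_i^2\le C$. Since $S_\nu\ge\mu(\nu)$ and $2T_\nu\ge\mu([l_\nu,N])$, inequality (9) gives
$$|\kappa_\nu|\le6\min_{i\in\nu}\mathcal M_i .$$

Suppose that numbers $b_\nu\ge0$ satisfy $\sum_{\nu\subseteq\nu_0}b_\nu\le b\,\mu(\nu_0)$ for all $\nu_0$. For any $h>0$, the maximal nodes contained in $\{\mathcal M>h\}$ are disjoint. Hence the nodes with $\min_{i\in\nu}\mathcal M_i>h$ have total $b_\nu$ at most $b\,\mu(\{\mathcal M>h\})$. Integrating against $2h\,dh$ yields $\sum b_\nu\kappa_\nu^2\le Cb$.

Applying this to both bounds in (5), for the vector $\tilde a$, gives
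$$\sum_\nu\kappa_\nu^2\,o_\nu(\tilde a)^2\le C,\qquad \sum_\nu\kappa_\nu^2\,W(\theta_\nu)\,c_\nu(\tilde a)^2\le C\ln n .$$
By Cauchy–Schwarz, (5) for the vector $v$, and (3),
$$\epsilon_0\sum_\nu\sqrt{W(\theta_\nu)}\,|\kappa_\nu|\,\big(|o_\nu(\tilde a)c_\nu(v)|+|c_\nu(\tilde a)o_\nu(v)|\big)\le C\epsilon_0\sqrt{\ln n}\le C\epsilon .$$

Altogether, (8) gives $\|\dot\Phi^{(j)}-U^{(j)}\dot a\|\le C\epsilon+C(D+1)/n$ for every $j$. It follows that $D\le1+C\epsilon+C(D+1)/n$, so $D\le C$. This proves the estimate in (c) for $\Phi^0$ almost everywhere.

**Step 6: smoothing.** Let $\Phi$ be the convolution of $\Phi^0$, in $(a,\lambda)$, with a smooth even probability density of sufficiently small radius. Step 1 proved (a) and (b) with room to spare, so they hold for $\Phi$.

For (c), the case $\|a\|_\infty\le1$ follows from (a). Otherwise, use uniform continuity on a compact set to choose the radius so that, within twice that radius of any point in (c):

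- the nodes that are not open at the point keep angle zero;
- $U$ changes by at most $1/n$;
- $\|a\|_\infty$ and $\lambda$ change by a factor of at most 2.

The variation of $U$ is then supported in $\mathcal J$. Averaging the estimate of Step 5 proves (c). ∎

### A.2 Proof of Lemma 2

Choose smooth non-increasing functions $\chi_p:[0,\infty)\to[0,1]$ as follows.

- $\chi_0$ drops from 1 to 0 within $[1,n]$, and $|h\chi_0'(h)|\le2/\ln n$.
- For $p\ge1$, $\chi_p$ drops from 1 to 0 within $[\frac12+2^{-p-1},\frac12+2^{-p}]$, and $|\chi'_p|\le2^{p+2}$.

Thus $\chi_{p+1}(h)>0$ implies $\chi_p(h)=1$. For $1\le j\le K$, let
$$\rho_j=\|(B_{j-1},B_j,Z_j)\|,\qquad \theta_j=\frac\pi2\prod_{i=1}^j\chi_{j-i}(\rho_i/s_i).$$
For $j=1,\dots,K$ in order, rotate coordinates $0$ and $j$ by
$$(p,q)\mapsto(p\cos\theta_j+q\sin\theta_j,\ -p\sin\theta_j+q\cos\theta_j).$$
This defines $V$.

If $\theta_j>0$, then $\rho_j<ns_j$, and all earlier angles equal $\pi/2$. The pair rotated at stage $j$ is then $(B_{j-1},B_j)$, whose norm is at most $\rho_j$. This proves (b).

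At most one angle lies strictly between $0$ and $\pi/2$, and only this angle can have a nonzero derivative. If it is $\theta_j$, then
$$\|\dot A-V\dot B\|\le\rho_j|\dot\theta_j|\le\frac\pi2\Big(\frac2{\ln n}+\sum_{p\ge1}n\,\frac{2^{p+2}}{n^{2p}}\Big)(\|\dot B\|+\|\dot Z\|).$$
Together with Hadamard's theorem, this proves (a).

Under the hypothesis of (c), $\rho_j\le s_j/2$ for every $j$. All angles then equal $\pi/2$, so $|A_0|=|B_K|\le s_{K+1}/4=1/4$. ∎

### A.3 Proof of Theorem 1

**The map.** Let $m\in[n^{160},2n^{160}]$ be prime. Write $x=(u,z)$, where $u\in\mathbb R$ and $z$ is indexed by $\{0,\dots,K\}\times\mathbb F_m\times\mathbb F_m$. The dimension is at most $n^{331}$, and any additional coordinates are left unchanged.

Assign distinct polynomials $P_i$ over $\mathbb F_m$, of degree less than $k$, to the registers $i=2,\dots,N$. Draw independent uniform phases $\omega_{ijl}\in[0,2\pi)$. For $1\le j\le K$, let $\ell_j=s_j/n^3$ and $\vartheta_{ijl}=z_{j,l,P_i(l)}/\ell_j+\omega_{ijl}$. With sums over $l\in\mathbb F_m$, define
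$$B_{i0}=\frac1{\sqrt m}\sum_l z_{0,l,P_i(l)},\qquad B_{ij}=\ell_j\sqrt{\frac2m}\sum_l(\sin\vartheta_{ijl}-\sin\omega_{ijl}),\qquad Z_{ij}=\frac{\ell_j}{\sqrt m}\sum_l\cos2\vartheta_{ijl}.$$
Register 1 is the single coordinate $B_{10}=u$, for which we take $A$ to be the identity.

Set $a_i=A_0(B_i;Z_i)$ and $\lambda=1+\|x\|^2/R^2$. Let $B_i'$ be the unique solution of
$$A(B_i';Z_i)=\big(\Phi_i(a,\lambda),\,A_1(B_i;Z_i),\dots,A_K(B_i;Z_i)\big). \tag{10}$$
It is smooth in $x$ by the implicit function theorem. Finally, define
$$\mathcal F(x)=x+\sum_{i,j}(B'_{ij}-B_{ij})\,\nabla B_{ij}(x).$$

We have $|a_i|\le\|B_i\|\le\sqrt2\|x\|$. By Lemma 1(a), $\mathcal F(0)=0$, and $\mathcal F(x)=x$ whenever $\|x\|\ge R^2$. Also, $\mathcal F_1=\Phi_1(a,\lambda)$.

**Distortion.** Fix any phases, a point with $\|x\|\le2R^2$, and a unit direction $\dot x$.

The entries of $\nabla B_{ij}$ and $\nabla Z_{ij}$, for $i\ge2$, are at most $2/\sqrt m$ in absolute value. Different levels $j$ have disjoint supports. At the same level, different registers share fewer than $k$ coordinates, so their gradients have inner product at most $4k/m$ in absolute value. Bounding the Gram matrices by their row sums, we obtain, for any set of at most $n^{150}$ registers,
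$$\sum_i\big(\|\dot B_i\|^2+\|\dot Z_i\|^2\big)\le C. \tag{11}$$
By Lemma 2(a), $\|\dot a\|_*\le C$. Moreover, $\|a\|_\infty|\dot\lambda|/\lambda\le C$.

Let $\mathcal J$ and $U$ be given by Lemma 1(c). For $i\notin\mathcal J$, we have $B'_i=B_i$ near $x$. Stack the coordinates of the registers in $\mathcal J$, and let $V$ and $V'$ be the block diagonal matrices of Lemma 2 at $B$ and $B'$. Differentiating (10) and using (11),
$$\big\|V'\dot B'-(U\oplus I)V\dot B\big\|\le C\epsilon\,(1+\|\dot B'\|).$$
Here $U$ acts on the coordinates $j=0$. Hence $\|\dot B'\|\le C$, and for the orthogonal matrix $O=V'^{\top}(U\oplus I)V$,
$$\|\dot B'-O\dot B\|\le C\epsilon. \tag{12}$$

Let $\mathcal I$ consist of the pairs $(i,j)$ with $i\in\mathcal J$, and either $j=0$ or $|Z_{ij}|\le ns_j$. By Lemma 2(b), $O$ is the identity outside $\mathcal I$, and there $B'_{ij}=B_{ij}$ near $x$. For $(i,j)\in\mathcal I$ with $j\ge1$,
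$$\big|\|\nabla B_{ij}\|^2-1\big|=\frac{|Z_{ij}|}{\ell_j\sqrt m}\le\frac{n^4}{\sqrt m},$$
$$|B'_{ij}-B_{ij}|\,\|\nabla^2B_{ij}\|\le4ns_j\frac{\sqrt{2/m}}{\ell_j}\le\frac{6n^4}{\sqrt m}.$$
For $j=0$, the gradient is a constant unit vector.

Let $\mathcal N$ have columns $\nabla B_{ij}$ for $(i,j)\in\mathcal I$, and restrict $O$ to $\mathcal I$. Since $|\mathcal I|\le2n^{22}$, we have $\|\mathcal N^\top\mathcal N-I\|\le1/n$, and the Hessian terms in $\dot{\mathcal F}$ sum to at most $1/n$. By (12),
$$\big\|\dot{\mathcal F}-\big(I+\mathcal N(O-I)\mathcal N^\top\big)\dot x\big\|\le C\epsilon .$$

The matrix $I+\mathcal N(O-I)\mathcal N^\top$ is orthogonal when $\mathcal N$ has orthonormal columns. In our case it is therefore within $C/n$ of an orthogonal matrix. Thus all singular values of the Jacobian of $\mathcal F$ lie in $[1-C\epsilon,1+C\epsilon]$, at every point. By Hadamard's theorem $\mathcal F$ is a diffeomorphism, and integrating the Jacobians of $\mathcal F$ and $\mathcal F^{-1}$ along segments gives Assumption 1 with $C\epsilon$ in place of $\epsilon$.

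**One register per round.** Fix $x$ with $\|x\|\le2R^2$, and a register $i\ge2$. Then $|B_{i0}|\le s_1/4$. For $j\ge1$, both $B_{ij}$ and $Z_{ij}$ are sums of independent bounded terms with mean zero. By Hoeffding's inequality, each exceeds $s_{j+1}/4=n\ell_j/4$ in absolute value with probability at most $2e^{-n^2/256}$. Lemma 2(c) gives
$$\Pr\big(|a_i(x)|>1/4\big)\le4Ke^{-n^2/256}. \tag{13}$$

For $1\le t<N$, define $\mathcal F^{[t]}$ like $\mathcal F$, except that $a_i$ is replaced by $0$ and $B'_i=B_i$ for all $i>t+1$. This map depends only on the phases of the registers up to $t+1$. By Lemma 1(a,b), it agrees with $\mathcal F$ near $x$ whenever $\|x\|>2R^2$, or $|a_i(x)|\le1/4$ for all $i>t$.

Consider an auxiliary run of the learner in which round $t$ is answered using $\mathcal F^{[t]}$. Its queries in round $t$ are independent of the phases of the registers after $t$. There are at most $N^2$ queries in total. By (13) and a union bound, with probability at least
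$$1-4KN^3e^{-n^2/256}\ge1-2^{-k},$$
every query $x$ in every round $t$ has $\|x\|>2R^2$, or $|a_i(x)|\le1/4$ for all $i>t$. On this event the auxiliary run coincides with the true run, by induction on $t$.

On the same event, consider any query $x$, and any $y$ with $\|y\|\le R$.

- If $\|x\|\le4R$, then $\lambda\le17$, and Lemma 1(b) gives $|\mathcal F_1(x)|\le34R/E\le2^{-k}R$.
- If $\|x\|>4R$, then $\|\mathcal F(x)\|\ge2R$.

In both cases, $\|\mathcal F(x)-y\|\ge|y_1|-2^{-k}R$.

To conclude, replace $\mathcal F(x)$ by $\mathcal F(Rx)/R$, and run the construction with $\epsilon/C$ in place of $\epsilon$. The required dimension is at most $k^{C'/\epsilon^2}$ for an absolute constant $C'$. This is at most $d$ when $c=1/C'$. ∎

### A.4 Proof of Theorem 2

Kalton (2003) proved that a $(1+\epsilon)$-bi-Lipschitz map from the unit ball of $\mathbb R^d$ into $\mathbb R^d$, with $\epsilon<1$, is uniformly within $C\epsilon(1+\ln d)$ of an affine isometry. For a small enough $c'$, and since $\mathcal F(0)=0$, there is therefore an orthogonal $U$ with $\|\mathcal F(x)-Ux\|\le0.01$ on the unit ball.

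Rescale so that $\|y\|=1/2$. We maintain a matrix $H$, initially zero, and use a rank-one update in the manner of Broyden (1965).

1. If there is a unit vector $x$ with $\|Hx\|<3/4$, query it.
2. Otherwise, query $x=H^{-1}y$, which has norm at most $2/3$. Stop if $\|\mathcal F(x)-y\|\le0.2$.
3. Let $r=\mathcal F(x)-Hx$, replace $H$ by $H+rx^\top$, and repeat.

At every update, $\|r\|\ge0.2$ and $\|(U-H)x-r\|\le0.01$. Hence $\|H-U\|_F^2$ changes by
$$-2\langle r,(U-H)x\rangle+\|r\|^2\|x\|^2\le-\|r\|^2+0.02\|r\|\le-0.036 .$$
Its initial value is $d$, so the procedure stops after at most $28d$ updates. At that time the error has decreased from $0.5$ to at most $0.2$. Assumption 1 is preserved by rescaling, and by moving the origins to $x$ and $\mathcal F(x)$. Repeating the procedure $O(\log(1/\eta))$ times completes the proof. ∎
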